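\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[title]{appendix}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cut}{Cut}

\title{Almost Optimal Algorithms for Heavy-Tailed Linear Bandits\\ with Changing Convex Decision Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under sub-Gaussian noise, allowing the decision set of a linear bandit to change costs only logarithmic factors in minimax regret. We show that under heavy tails it can cost a power of the dimension, and we determine that power. We consider convex decision sets in $\R^d$ and payoffs with bounded moments of order $1+\epsilon$, $\epsilon\in(0,1)$, whose distribution is a Lipschitz function of the arm. If $S$ decision sets are presented in succession over $T$ rounds, the minimax regret is
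\[
\widetilde\Theta\Big(\min\Big\{T,\ \big(d^2\min\{S,\,d^{\frac{1-\epsilon}{1+3\epsilon}}\}\big)^{\frac{\epsilon}{1+\epsilon}}\,T^{\frac1{1+\epsilon}}\Big\}\Big).
\]
Thus, for up to $d^{\frac{1-\epsilon}{1+3\epsilon}}$ sets, it is almost optimal to discard all data at every change, although the unknown parameter never moves. Beyond this threshold further changes are free. The best previous bound for changing sets was $\widetilde O(dT^{\frac1{1+\epsilon}})$. Our exponent of $d$ is smaller for every $\epsilon<1$ and tends to zero with $\epsilon$.
\end{abstract}

\section{Introduction}
In a linear stochastic bandit, an algorithm is offered a decision set in each round, picks an arm from it, and receives a payoff whose mean is a fixed linear function of the arm. One reason for using this model is that the offer may change. Assets enter and leave a market, and links of a network fail, but all observations concern the same parameter. With sub-Gaussian noise this sharing works as well as one could hope: the minimax regret is $\widetilde\Theta(d\sqrt T)$ whether the set is fixed or is chosen anew by an adversary in every round \citep{dani,abbasi}.\footnote{The notations $\widetilde O$ and $\widetilde\Theta$ hide polylogarithmic factors in $d$, $T$ and the norm of the parameter.}

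Returns and delays, however, often have infinite variance. \citet{medina} and \citet{shao} studied linear bandits with heavy-tailed payoffs (LinBET), in which only a moment of order $1+\epsilon$ is bounded. The algorithms MENU and TOFU of \citet{shao} have regret bounds $\widetilde O(dT^{\frac1{1+\epsilon}})$ for TOFU and the same power of $T$ for MENU, and this power is optimal. MENU needs each decision set to stay available for a while, whereas TOFU does not.

The dependence on $d$ is less well understood. For a fixed set, \citet{tajdini} reduced the exponent of $d$ to $\frac{1+3\epsilon}{2(1+\epsilon)}$, proved a lower bound with exponent $\frac{2\epsilon}{1+\epsilon}$, and conjectured that the latter is correct. For changing sets with infinitely many arms, we know of no improvement on the exponent $1$, and of no lower bound that gains a power of $d$ from the changes. This leaves a basic question.

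\medskip
\centerline{\em Under heavy tails, how much of what is learned on one decision set carries over to the next?}

\paragraph{Our Results.} We answer this question for convex decision sets and \emph{regular} payoffs, whose distribution varies in a Lipschitz way with the arm (Definition~\ref{def:model}). Regularity is automatic for additive noise, for multiplicative noise, for portfolios of arbitrarily dependent returns, and for the payoffs in the lower bounds of \citet{shao} and \citet[Theorem~1]{tajdini}. Let $S$ be the number of decision sets presented in succession, and put
\[
S_*\triangleq d^{\frac{1-\epsilon}{1+3\epsilon}}.
\]
Our contributions are the following.
\begin{itemize}
\item We prove that every algorithm has regret at least $(d^2\min\{S,S_*\})^{\frac\epsilon{1+\epsilon}}T^{\frac1{1+\epsilon}}$, up to logarithmic factors, unless this exceeds $T$ (Theorem~\ref{thm:lb}).
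\item We give an algorithm, RICE, that restarts at every change and has regret $\widetilde O((d^2S)^{\frac\epsilon{1+\epsilon}}T^{\frac1{1+\epsilon}})$ (Theorem~\ref{thm:rice}). In the worst case, therefore, essentially nothing carries over among the first $S_*$ sets. In particular, changing sets are polynomially harder than a fixed set for every $\epsilon<1$.
\item We give an algorithm, MISO, with regret $\widetilde O((d^2S_*)^{\frac\epsilon{1+\epsilon}}T^{\frac1{1+\epsilon}})$ for any number of changes (Theorem~\ref{thm:miso}). Hence the minimax exponent of $d$ for unrestricted changes is $\frac{\epsilon(3+5\epsilon)}{(1+\epsilon)(1+3\epsilon)}$.
\end{itemize}
At $\epsilon=1$ we have $S_*=1$, so the effect is invisible when the variance is finite.

\section{Preliminaries and Related Work}
This section fixes the notation and the model, and then reviews earlier work.

\subsection{Notations}
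Let $p\triangleq1+\epsilon$ and $q\triangleq(1+\epsilon)/\epsilon\ge2$, so that $1/p+1/q=1$. Put $\alpha\triangleq d^{2/(q+2)}$. Then
\begin{equation}\label{eq:alpha}
S_*=d/\alpha^2,\qquad d\alpha^q=d^2S_*.
\end{equation}
We write $\|x\|$ for the Euclidean norm and $\|x\|_V=\sqrt{x^\top Vx}$ for a positive definite matrix $V$. For a random variable, $\|Y\|_p=(\E|Y|^p)^{1/p}$. For a compact set $K$, let $h_K(z)=\max_{v\in K}\ip vz$. If $K$ is convex and contains $0$, its gauge is $\|v\|_K=\inf\{s>0:v\in sK\}$. We set $D-D=\{x-x':x,x'\in D\}$ and $\clip_M(y)=\max\{-M,\min\{y,M\}\}$. The letter $C$ denotes a universal constant that may change from line to line.

\subsection{Learning Setting}
The unknown parameter satisfies $\|\theta_*\|\le B$, where $B\ge1$. In round $t$ the environment, which knows $\theta_*$ and the past and may randomize, chooses a nonempty compact convex subset $D_t$ of the unit ball and a distribution function $F_{t,x}$ for each $x\in D_t$. The algorithm $\A$ sees $D_t$, plays $x_t\in D_t$, and observes $y_t\sim F_{t,x_t}$. It knows $\epsilon$, $B$ and $T$. Its regret is
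\[
R(\A,T)\triangleq\sum_{t=1}^T\ip{x_t^*-x_t}{\theta_*},\qquad x_t^*\in\arg\max_{x\in D_t}\ip x{\theta_*}.
\]
An environment \emph{uses at most $S$ sets} if $D_{t+1}\ne D_t$ for at most $S-1$ values of $t$.

\begin{definition}[Regular LinBET]\label{def:model}
An environment is regular if every $F_{t,x}$ has mean $\ip x{\theta_*}$ and absolute $p$-th moment at most $1$, and
\begin{equation}\label{eq:reg}
\int_\R|y|^\epsilon\,|F_{t,x}(y)-F_{t,x'}(y)|\,dy\le2\|x-x'\|_{D_t-D_t}\qquad\text{for all }x,x'\in D_t.
\end{equation}
\end{definition}

The left side of \eqref{eq:reg} is the Fortet--Mourier distance of order $p$. Other constants are handled by rescaling the payoffs. For any coupling $(Y,Y')$ of the two laws, H\"older's inequality bounds this distance by
\begin{equation}\label{eq:couple}
\int_0^1\E\big[|(1-s)Y+sY'|^\epsilon\,|Y-Y'|\big]\,ds\le\|Y-Y'\|_p\le2.
\end{equation}
So \eqref{eq:reg} asks that a bound which always holds should shrink in proportion to the distance between the arms.

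The moment bound implies \eqref{eq:reg} in two common cases. Write $x-x'=s(u-u')$ with $u,u'\in D_t$. If the payoff is $\ip x{Z_t}+\zeta_t$ for a random pair $(Z_t,\zeta_t)$, then $\|Y-Y'\|_p\le2s$. This covers portfolios, divisible network flows, and the Student and Pareto models in the experiments of \citet{shao}. If instead $F_{t,x}$ is affine in $x$, as in their lower bound, then $F_{t,x}-F_{t,x'}=s(F_{t,u}-F_{t,u'})$, and \eqref{eq:reg} follows again.

Let $r_M(x)=\E[y-\clip_M(y)]$ for $y\sim F_{t,x}$. Since $r_M(x)=\int_M^\infty(1-F_{t,x})-\int_{-\infty}^{-M}F_{t,x}$, a regular environment satisfies
\begin{equation}\label{eq:clip}
\E\clip_M(y)^2\le M^{1-\epsilon},\qquad|r_M(x)|\le M^{-\epsilon},\qquad|r_M(x)-r_M(x')|\le2M^{-\epsilon}\|x-x'\|_{D_t-D_t}.
\end{equation}

\subsection{Related Work}
\citet{bubeck} analyzed multi-armed bandits under a moment condition, and \citet{medina} and \citet{shao} extended truncation and median of means to linear payoffs. Later work treated finitely many arms \citep{xue}, time-varying moments \citep{huang}, one-pass updates \citep{wang} and corruption \citep{tani}. The bounds of \citet{tajdini}, and their adversarial counterpart by \citet{zhao}, concern a fixed set. These upper bounds need neither convexity nor \eqref{eq:reg}. Bounded payoffs of the form $\ip x{Z_t}$ were recently studied by \citet{ezer}.

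Our proofs use several known ideas. Rare large payoffs are the standard device in heavy-tailed lower bounds \citep{bubeck,shao}, and nearly orthogonal arms are the standard device under misspecification \citep{lsw}. We combine them with restricted isometries \citep{candes}, the piecewise affine structure of the Lasso \citep{tibs}, and a comparison of priors in the spirit of soft covering \citep{wyner}.

The algorithms use one-point gradient estimates \citep{fkm}, chaining, and a theorem of \citet{bk} on convex bodies. Nested elimination goes back to \citet{auer}, and exploration in inverse proportion to the gap to \citet{abe}. Experts indexed by the corrections of an online learner are due to \citet{bendavid}. Choosing a prediction that neutralizes a weighted family of tests is the principle of defensive forecasting \citep{vovk}, and our quadratic weight update is modeled on \citet{catoni}.

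\section{Lower Bound}\label{sec:lb}
The hard environment draws $\theta_*\sim\mathcal N(0,\alpha^{-2}I_d)$ and runs in stages, with one decision set per stage. Let
\[
k\triangleq\max\{d^{2-q/2},\log^2d\},\qquad N\triangleq\lceil e^k\rceil.
\]
The environment maintains a Gaussian law $\mathcal N(\bar\theta,\Sigma)$, initially the prior, that records what it has disclosed about $\theta_*$. At the start of a stage it draws a fresh $G'\sim\mathcal N(0,I_d)$ and sets, with $\beta=1/S_*$,
\begin{equation}\label{eq:split}
G=\sqrt\beta\,\Sigma^{-1/2}(\theta_*-\bar\theta)+\sqrt{1-\beta}\,G',\qquad U=\sqrt\beta\,\Sigma^{1/2},\qquad\xi=\theta_*-UG.
\end{equation}
It places $G$ at a uniformly random position $i_*$ in a list $G_1,\dots,G_N$ whose other entries are fresh standard Gaussian vectors. The decision set of the stage is
\begin{equation}\label{eq:poly}
P=\conv\{\pm a_1,\dots,\pm a_N\},\qquad a_i=G_i/\sqrt d.
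\end{equation}
With the payoffs and the final rescaling given in Appendix~\ref{apx:lb}, this yields the following result.

\begin{thm}[Lower Bound of Regular LinBET]\label{thm:lb}
For every $\epsilon\in(0,1)$ there are $c_\epsilon$ and $d_\epsilon$ such that the following holds for all $d\ge d_\epsilon$ and $S,T\ge1$. For every algorithm $\A$ there is a regular environment with $\|\theta_*\|\le\sqrt d$, using at most $S$ sets, in which
\[
\E[R(\A,T)]\ge(\log d)^{-c_\epsilon}\min\Big\{T,\ \big(d^2\min\{S,S_*\}\big)^{\frac\epsilon{1+\epsilon}}T^{\frac1{1+\epsilon}}\Big\}.
\]
\end{thm}

The planted vertex $a_{i_*}$ has mean payoff about $1$. It is correlated only with the part of $\theta_*$ that is still unknown, so earlier data do not help to find it. Disclosing it uses up only a fraction $\beta$ of the remaining variance, so there is room for about $S_*$ stages.

The difficulty is to make each stage last about $d^2$ rounds. A component of the mean with Lipschitz constant $\nu$ can be carried by a payoff that occurs with probability $\nu^q$. On $P$, however, the Lipschitz constant of a linear function is its largest value at a vertex, which is far above its typical value. We therefore split the linear mean into nonlinear pieces, using Lasso representations of the arm at increasing sparsity. Pieces that carry much information have small Lipschitz constants and are seen rarely. Pieces that are seen often carry little information.

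\paragraph{Remark 1.} The sets and the payoff laws in this construction depend on the history, as the conditional model of \citet{shao} permits. Each set stays available for at least $d^2/\mathrm{polylog}(d)$ rounds, so the bound does not rely on rapid changes.

\section{Algorithms and Upper Bounds}
Both algorithms explore a convex set by the same one-round experiment, which we call a \emph{probe}. Throughout, $J\triangleq\lceil\log_2(2d)\rceil$ and $\Lambda\triangleq\log(8dB^2T)$.

\begin{lma}[Probe]\label{lma:probe}
There is a universal constant $C_1$ with the following property. Let $D$ be compact and convex, $K=D-D$ and $\delta\in(0,1]$. Put
\[
\sigma^2=C_1d^2\log^6(2d)\,(4/\delta)^{q-2},\qquad\sigma_j^2=2^{-j}\sigma^2.
\]
There are symmetric sets $W_1,\dots,W_J\subseteq K$, and a randomized rule that plays one arm of $D$ and returns $\hat g\in\mathrm{span}(K)$, such that in any round of a regular environment with $D\subseteq D_t$:
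\begin{enumerate}
\item[(a)] $|W_j|\le2e^{2^j}$, and $h_K(z)\le4\sum_{j=1}^Jh_{W_j}(z)$ for all $z$;
\item[(b)] $h_K(\E\hat g-\theta_*)\le\delta/2$;
\item[(c)] $\E(|\ip v{\hat g}|+3)^2\le\sigma_j^2$ for all $v\in\conv W_j$.
\end{enumerate}
The expectations are conditional on the past.
\end{lma}

Thus a level with more directions has proportionally less variance in each of them. For elimination we use
\[
\Cut(D,z,\gamma)\triangleq\{x\in D:\ip xz\ge h_D(z)-\gamma\}.
\]
Call $z$ \emph{$\gamma$-accurate on $D$} if $h_{D-D}(z-\theta_*)\le\gamma$. If so, and if $x_t^*\in D$, then $\Cut(D,z,\gamma)$ contains $x_t^*$ and all its arms have regret at most $2\gamma$. We write $\gamma_\ell=2^{-\ell}$.

\subsection{RICE and Regret}
\paragraph{Description of RICE.} \underline{R}estart\underline{i}ng \underline{c}hained \underline{e}limination (Algorithm~\ref{alg:rice}) estimates $\theta_*$ along every direction in every $W_j$, cuts the active set, and halves the target error. It forgets everything when the decision set changes.

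\begin{algorithm}[ht]\caption{RICE}\label{alg:rice}
\begin{algorithmic}[1]
\STATE In round $1$, and whenever $D_t\neq D_{t-1}$, restart the loop below with $D=D_t$
\FOR{$\ell=1,2,\dots$}
\STATE Probe $D$ with $\delta=\gamma_\ell/(16J)$ for $n_\ell=\lceil300\Lambda\sigma^2/\delta^2\rceil$ rounds
\STATE For $j\le J$ and $v\in W_j$, let $\hat m_{j,v}$ be the average of $\clip_{4\sigma_j^2/\delta}(\ip v{\hat g})$ over these rounds
\STATE Choose $z$ minimizing $\max_{j,v}|\ip vz-\hat m_{j,v}|$, and set $D\leftarrow\Cut(D,z,\gamma_\ell)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}[Regret Analysis for the RICE Algorithm]\label{thm:rice}
For $\epsilon\in(0,1]$ and every regular environment using at most $S$ sets,
\[
\E[R(\mathrm{RICE},T)]\le C\Lambda^5\,(d^2S)^{\frac\epsilon{1+\epsilon}}\,T^{\frac1{1+\epsilon}}.
\]
\end{thm}

Lemma~\ref{lma:probe} and Theorem~\ref{thm:rice} are proved in Appendix~\ref{apx:rice}.

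\paragraph{Remark 2.} RICE does not need to know $S$, and it matches Theorem~\ref{thm:lb} for all $S\le S_*$. The rate for $S=1$ is the one conjectured by \citet{tajdini} for a fixed set. Theorem~\ref{thm:lb} shows that it cannot extend to changing sets.

\subsection{MISO and Regret}
\paragraph{Description of MISO.} \underline{M}ed\underline{i}an of \underline{s}elf-correcting estimat\underline{o}rs (Algorithm~\ref{alg:miso}) is built from \emph{predictors}. Shown a convex set $D$, a predictor of accuracy $\gamma$ outputs a vector $z$. If it is then selected, it plays an arm of $D$ and updates its state. Its parameters are
\[
\delta=\gamma/(16J),\qquad\mu=\delta/\alpha,\qquad\eta_j=\delta/(6\sigma_j^2).
\]
The state consists of a matrix $V$, initially $B^{-2}I_d$, and a finite list of experts. An expert $e$ has a level $j(e)$, a vector $\vartheta_e$ and a weight $\omega_e$. Initially there is one expert of each level $j\le J$, with vector $0$ and weight $1/J$. Let $K=D-D$. Call $D$ \emph{wide} if $\max_{u\in K}\|u\|_{V^{-1}}>\mu$, and \emph{narrow} otherwise.

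\emph{On a wide set} the predictor outputs $z=0$. If selected, it picks $x^\pm\in D$ such that $u=x^+-x^-$ has $\|u\|_{V^{-1}}=\mu$. It plays $x^\varsigma$ for a uniform sign $\varsigma$ and sets $Y=2\varsigma\clip_{\mu^{-1/\epsilon}}(y_t)$. All experts then take a least-squares step:
\begin{equation}\label{eq:rls}
V\leftarrow V+\mu^{q-2}uu^\top,\qquad\text{and then}\qquad\vartheta_e\leftarrow\vartheta_e+\mu^{q-2}(Y-\ip u{\vartheta_e})V^{-1}u.
\end{equation}

\emph{On a narrow set} it outputs a weighted median of the experts. With $j=j(e)$, define
\begin{equation}\label{eq:hinge}
\Phi_e(z)=\big(h_{W_j}(\vartheta_e-z)-2\delta\big)_+=\max_{\lambda\in[0,1],\ v\in\lambda\conv W_j}\big\{\ip v{\vartheta_e-z}-2\delta\lambda\big\}.
\end{equation}
The output $z$ minimizes $\sum_e\omega_e\eta_{j(e)}\Phi_e$ over the compact convex set $Z=\{z'\in\mathrm{span}(K):h_K(z')\le3\}$. By the minimax theorem, there are maximizers $(\lambda_e,v_e)$ in \eqref{eq:hinge} at this $z$ such that
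\begin{equation}\label{eq:saddle}
\sum_e\omega_e\eta_{j(e)}\ip{v_e}{z'-z}\le0\qquad\text{for all }z'\in Z.
\end{equation}
If selected, the predictor probes $D$. It replaces each expert $e$, of level $j$, by the following experts of the same level:
\begin{itemize}
\item for each $v\in W_j$, a \emph{corrected} copy with vector $\vartheta_e+\delta\mu^{-2}V^{-1}v$ and weight $\omega_e/(2T|W_j|)$;
\item a \emph{tested} copy with vector $\vartheta_e$ and weight $(1-\frac1{2T})\,\omega_e\varphi_e$, where
\[
\varphi_e=1+s_e+s_e^2-\lambda_e\eta_j^2\sigma_j^2,\qquad s_e=\eta_j\ip{v_e}{\hat g-z}.
\]
\end{itemize}
Weights stay positive, because $1+s+s^2\ge3/4$ and $\eta_j^2\sigma_j^2\le1/4$.

\begin{algorithm}[ht]\caption{MISO}\label{alg:miso}
\begin{algorithmic}[1]
\STATE Let $H=C_2\Lambda^9(64J)^qd^2S_*$ for a large universal constant $C_2$, and $L=\max\{1,\lfloor\frac1q\log_2(T/H)\rfloor\}$
\STATE Create predictors $\ell=1,\dots,L$ with accuracies $\gamma_\ell$
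\FOR{$t=1,\dots,T$}
\STATE Set $D^1=D_t$
\STATE For $\ell=1,\dots,L$, show $D^\ell$ to predictor $\ell$, receive $z^\ell$, and set $D^{\ell+1}=\Cut(D^\ell,z^\ell,\gamma_\ell)$
\STATE Select one predictor, choosing $\ell$ with probability $\pi_\ell=2^\ell/(2^{L+1}-2)$; it plays and updates
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}[Regret Analysis for the MISO Algorithm]\label{thm:miso}
For $\epsilon\in(0,1]$ and every regular environment,
\[
\E[R(\mathrm{MISO},T)]\le C\Lambda^7\,(d^2S_*)^{\frac\epsilon{1+\epsilon}}\,T^{\frac1{1+\epsilon}}=C\Lambda^7\,d^{\frac{\epsilon(3+5\epsilon)}{(1+\epsilon)(1+3\epsilon)}}\,T^{\frac1{1+\epsilon}}.
\]
\end{thm}

The exponent balances two costs. Least squares uses about $d\alpha^q\delta^{-q}$ rounds. It need not be accurate on a new set, but it can be kept accurate by about $d/\alpha^2$ corrections over the whole horizon. A correction of level $j$ takes about $2^j$ bits to describe, and each bit takes about $2^{-j}d^2\delta^{-q}$ probes to learn. The total is $(d\alpha^q+d^3/\alpha^2)\delta^{-q}$, and our choice of $\alpha$ equates the two terms. Appendix~\ref{apx:miso} contains the proof.

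\paragraph{Remark 3.} MISO keeps exponentially many experts and RICE uses exponentially large nets. They establish the statistical rate and are not computationally efficient. Table~\ref{tab:1} compares the exponents.

\begin{table}[ht]\centering\small
\caption{Exponent of $d$ in front of $T^{\frac1{1+\epsilon}}$. The first two rows do not assume convexity or \eqref{eq:reg}.}\label{tab:1}
\begin{tabular}{l|c|c|c|c|c}\toprule
result&sets&bound&exponent&$\epsilon=\frac13$&$\epsilon=\frac19$\\\midrule
\citet{shao}, TOFU&changing&upper&$1$&$1$&$1$\\[2pt]
\citet{tajdini}&fixed&upper&$\frac{1+3\epsilon}{2(1+\epsilon)}$&$3/4$&$3/5$\\[2pt]
\citet{tajdini}&fixed&lower&$\frac{2\epsilon}{1+\epsilon}$&$1/2$&$1/5$\\[2pt]
Theorems \ref{thm:lb} and \ref{thm:miso}&changing&both&$\frac{\epsilon(3+5\epsilon)}{(1+\epsilon)(1+3\epsilon)}$&$7/12$&$4/15$\\\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
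We have determined the minimax regret of regular LinBET on convex sets, up to logarithmic factors, jointly in the dimension, the horizon and the number of decision sets. Each of the first $S_*$ sets can be as costly as a new problem, and all later ones together cost no more than these. We leave open whether the rate is attainable in polynomial time. We also do not know whether it improves for obliviously chosen sets, or for the subclass of payoffs $\ip x{Z_t}$. Our upper bounds apply in both cases, but our lower bound does not.

\begin{appendices}
\section{Proof of Theorem~\ref{thm:lb} (Lower Bound of Regular LinBET)}\label{apx:lb}
Fix $q>2$. Asymptotic notation refers to $d\to\infty$ and is uniform over algorithms. We write $\lesssim$ for an inequality up to a factor $(\log d)^{c}$, with $c$ depending only on $\epsilon$. We have
\begin{equation}\label{eq:sizes}
\alpha^2=o(d),\qquad k=o(\alpha^2),\qquad k^{q/2}=o(d),\qquad k^{(q-2)/2}=o(\sqrt d).
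\end{equation}
The last three relations are immediate for $q\ge4$. For $2<q<4$ they follow from $(4-q)(q+2)<8$, $q(4-q)<4$ and $(4-q)(q-2)<2$, respectively.

\subsection{Sparse Representations of the Arms}
Let $X$ be the matrix with columns $a_1,\dots,a_N$, and $X_I$ its submatrix with columns in $I$. Call the list \emph{good} if
\begin{equation}\label{eq:rip}
\|X_I^\top X_I-\mathrm{Id}\|_{\rm op}\le12\sqrt{|I|k/d}\le1/2\qquad\text{whenever }|I|\le d/(600k).
\end{equation}
The singular values of a $d\times s$ standard Gaussian matrix lie within $\sqrt s+u$ of $\sqrt d$ with probability at least $1-2e^{-u^2/2}$ \citep[Section~7.3]{vershynin}. Take $u=3\sqrt{sk}$ and a union bound over at most $N^s\le e^{2sk}$ sets of each size $s$. This shows that a list of independent standard Gaussian vectors is good with probability at least $1-4e^{-2k}$. For a good list, $\|x\|^2\le3/2$ on $P$.

\begin{lma}\label{lma:lasso}
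Let the list be good, and let $s$ be an integer with $1\le s\le d/(2400k)$. For $x\in P$, the function $\frac12\|x-Xw\|^2+\frac1s\|w\|_1$ has a unique minimizer $w(x)\in\R^N$. It has at most $3s$ nonzero entries, $w(0)=0$, and
\[
\|x-Xw(x)\|^2\le2/s,\qquad\|w(x)-w(x')\|_1\le\big(1+84s\sqrt{k/d}\big)\|x-x'\|_P.
\]
\end{lma}
\begin{proof}
Since $x=Xw$ for some $\|w\|_1\le1$, the minimum is at most $1/s$. By strict convexity all minimizers have the same residual $r=x-Xw$, and $\|r\|^2\le2/s$. By the optimality conditions, they are supported on $\{i:|\ip{a_i}r|=1/s\}$. If this set contained a set $I$ of size $3s+1$, we would have
\[
(3s+1)/s^2=\|X_I^\top r\|^2\le\tfrac32\|r\|^2\le3/s,
\]
which is false. So it has at most $3s$ elements. Its columns are independent by \eqref{eq:rip}, which gives uniqueness.

For a set $I$ with $|I|\le3s$ and a sign vector $\varsigma$, consider the vector supported on $I$ with $w_I=(X_I^\top X_I)^{-1}(X_I^\top x-\varsigma/s)$. It is the minimizer whenever $\varsigma_iw_i\ge0$ on $I$ and $\|X^\top(x-Xw)\|_\infty\le1/s$. These conditions define finitely many closed polyhedra in $x$ that cover $P$. By splitting a segment along them, it suffices to bound $\|(X_I^\top X_I)^{-1}X_I^\top a_i\|_1$ for every $i$. This equals $1$ if $i\in I$. Otherwise, \eqref{eq:rip} applied to $I\cup\{i\}$ bounds it by $\sqrt{3s}\cdot2\cdot12\sqrt{4sk/d}\le84s\sqrt{k/d}$.
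\end{proof}

\subsection{Payoffs}
A \emph{mask} has parameters $\tau,\Gamma>0$ and an integer $m\ge1$ with $2^m\le d/(2400k)$. Given $v\in\R^d$, it produces a random function $Y$ on $P$ with $\E Y(x)=\ip xv$. If $h_P(v)>\Gamma$, it simply returns $Y(x)=\ip xv$. Otherwise, let $w^l$ be the map of Lemma~\ref{lma:lasso} with $s=2^l$, and define
\[
f_{-1}=0,\qquad f_l(x)=\sum_iw^l_i(x)\clip_\tau(\ip{a_i}v)\quad(0\le l<m),\qquad f_m(x)=\ip xv.
\]
The difference $f_l-f_{l-1}$ vanishes at $0$ and is $\nu_l$-Lipschitz for $\|\cdot\|_P$, where
\[
\nu_l=128\tau\max\{1,2^l\sqrt{k/d}\}\quad(0\le l<m),\qquad\nu_m=\Gamma+\nu_{m-1}.
\]
Let $\rho_l=\min\{1,\nu_l^q\}$, draw independent $\iota_l\sim\mathrm{Bernoulli}(\rho_l)$ and $g_l\sim\mathcal N(0,1)$, and set
\[
Y(x)=\sum_{l=0}^m\frac{\iota_l}{\rho_l}\big(f_l(x)-f_{l-1}(x)+\nu_lg_l\big).
\]
Since $\|\iota_l/\rho_l\|_p=\rho_l^{-1/q}$,
\begin{equation}\label{eq:masknorm}
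\|Y(x)\|_p\le2\sum_l\max\{1,\nu_l\},\qquad\|Y(x)-Y(x')\|_p\le\|x-x'\|_P\sum_l\max\{1,\nu_l\}.
\end{equation}

When $x$ is played, the mask \emph{reports} the index $l$ and the number $(f_l(x)-f_{l-1}(x))/\nu_l+g_l$ for every $l$ with $\iota_l=1$. The reports determine $Y(x)$. Say that the mask is \emph{linear} in this round if $h_P(v)\le\Gamma$ and $|\ip{a_i}v|\le\tau$ for all $i$ in the supports of $w^0(x),\dots,w^{m-1}(x)$. There are at most $d$ such indices. In that case report $l$ equals
\begin{equation}\label{eq:report}
\ip{b_l}v+g_l,\qquad b_l=(\Pi_l-\Pi_{l-1})/\nu_l,
\end{equation}
where $\Pi_{-1}=0$, $\Pi_l=Xw^l(x)$ for $0\le l<m$, and $\Pi_m=x$. The vectors $b_l$ do not depend on $v$.

Call $\sum_l\iota_l\|b_l\|^2$ the \emph{energy} of the round. Lemma~\ref{lma:lasso} gives $\|\Pi_l-\Pi_{l-1}\|^2\le12\cdot2^{-l}$. On $0\le l<m$ the sequence $2^{-l}\nu_l^{q-2}$ is log-convex, so it is largest at an endpoint. Hence the expected energy is at most
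\begin{equation}\label{eq:energy}
12\sum_{l=0}^m2^{-l}\nu_l^{q-2}\lesssim\tau^{q-2}+2^{-m}\nu_m^{q-2}.
\end{equation}

We use two independent masks in every round. Their parameters are admissible by \eqref{eq:sizes}.
\begin{itemize}
\item The \emph{background mask} has $v=\xi-\hat\xi_t$, $\tau=(\log d)/\alpha$ and $\Gamma=\tau\sqrt k$, and $m\ge1$ is minimal with $2^m\ge k^{(q-2)/2}$. Then $2^m\le\sqrt d$, so $\nu_m\le129\tau\sqrt k\le129\log d$. By \eqref{eq:energy}, its expected energy is $\lesssim\alpha^{2-q}$.
\item The \emph{plant mask} has $v=U(G-\hat G_t)$, $\tau=(\log d)/\sqrt d$ and $\Gamma=3$, and $m$ is maximal with $2^m\le d/(2400k)$. Then $\nu_m\le131$. Its expected energy is $\lesssim d^{1-q/2}+k/d\lesssim k/d$.
\end{itemize}
Here $\hat\xi_t$ and $\hat G_t$ are computed from the earlier reports of the stage by the Gaussian posterior mean formula, treating all reports as if they had the form \eqref{eq:report}. The priors used are $\mathcal N(\bar\theta,(1-\beta)\Sigma)$ for $\xi$ and $\mathcal N(0,I_d)$ for $G$. At the end of the stage, $\bar\theta$ becomes the final $\hat\xi+UG$, and $\Sigma$ becomes the final covariance computed for $\xi$. Thus we always have $0\prec\Sigma\preceq\alpha^{-2}I_d$ and $0\prec U\preceq d^{-1/2}I_d$.

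With $Y^{\rm b}$ and $Y^{\rm p}$ denoting the two masks, the payoff is
\[
y_t(x)=\ip x{\hat\xi_t+U\hat G_t}+Y^{\rm b}(x)+Y^{\rm p}(x).
\]
Its mean is $\ip x{\theta_*}$. If the list is not good, or if $h_P(\theta_*)>2$, the environment instead offers $\{0\}$ with payoff $0$ throughout the stage. Write $y_t(x)$ as $\ip x{\theta_*}$ plus the two centered masks. Then \eqref{eq:masknorm} shows that, for every state of the environment,
\begin{equation}\label{eq:valid}
\|y_t(x)\|_p\le\kappa,\qquad\|y_t(x)-y_t(x')\|_p\le\kappa\|x-x'\|_P=2\kappa\|x-x'\|_{P-P},\qquad\kappa=C\log^2d.
\end{equation}

There are $S'=\min\{S,\lfloor S_*/100\rfloor\}$ stages of length $n=\lfloor d^2/\log^cd\rfloor$. We choose $c=c(\epsilon)$ so large that, using \eqref{eq:alpha},
\begin{equation}\label{eq:budget}
\E[\text{background energy of all stages}]=o(d\alpha^2),\qquad\E[\text{plant energy of one stage}]=o(dk).
\end{equation}
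These bounds hold for any way of choosing the arms. Put $T_0=S'n\le d^3$.

\subsection{Regret in the First $T_0$ Rounds}
\begin{lma}\label{lma:base}
For every algorithm and every stage, with probability $1-o(1)$ we have $\|\theta_*\|\le2\sqrt d/\alpha$ and every round of that stage has regret at least $1/2$.
\end{lma}
\begin{proof}
We may assume that the algorithm is deterministic.

\emph{Step 1: the background stays Gaussian.} Consider an idealized process in which the background mask always reports \eqref{eq:report} and the test $h_P(\theta_*)\le2$ is omitted. Let the \emph{record} consist of all lists, planted positions, reports and payoffs so far.

Suppose that $\theta_*\sim\mathcal N(\bar\theta,\Sigma)$ given the record at the start of a stage. By \eqref{eq:split}, $G$ and $\xi$ are then independent, with laws $\mathcal N(0,I_d)$ and $\mathcal N(\bar\theta,(1-\beta)\Sigma)$. So the list is i.i.d.\ standard Gaussian, and the list, $i_*$ and $\xi$ are independent. During the stage the record depends on $\xi$ only through adaptively chosen linear measurements with Gaussian noise. Therefore, given the record before round $t$, the vector $\xi-\hat\xi_t$ is centered Gaussian with covariance at most $\alpha^{-2}I_d$. The supposition then holds for the next stage too, and by induction for all stages.

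With probability $1-o(1)$, the following hold simultaneously in all stages.
\begin{enumerate}
\item[(i)] The list is good and $\|\theta_*\|\le2\sqrt d/\alpha$. Hence $\|UG\|\le\sqrt{3/2}$ and $\|\xi\|\le3\sqrt d/\alpha$.
\item[(ii)] $h_P(\xi)\le1/20$, and hence $h_P(\theta_*)\le1/20+3/2<2$. Indeed, given any $\xi$ of norm at most $3\sqrt d/\alpha$, the first bound fails with probability at most $2Ne^{-\alpha^2/7200}$, and $k=o(\alpha^2)$.
\item[(iii)] The background mask is linear in every round. Each $\ip{a_i}{\xi-\hat\xi_t}$ is conditionally centered Gaussian with variance at most $\frac32\alpha^{-2}$, and the supports are determined by the record. So a round fails with probability at most $2de^{-(\log^2d)/3}+2Ne^{-k(\log^2d)/3}$.
\item[(iv)] $\alpha^2\tr\Sigma\ge0.98d$. Each split lowers the trace by at most $\beta d/\alpha^2$, and $S'\beta\le1/100$. A measurement along $b$ lowers it by at most $\alpha^{-4}\|b\|^2$. Now apply \eqref{eq:budget} and Markov's inequality.
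\end{enumerate}
On (i)--(iii) the idealized and real processes coincide under the natural coupling. It therefore suffices to study the idealized process.

Fix a stage whose initial $\Sigma$ satisfies (iv). The variable $\ip{a_{i_*}}{UG}=G^\top UG/\sqrt d$ has variance at most $2/d$ and mean
\[
\tr U/\sqrt d\ge\tr U^2=\alpha^2\tr\Sigma/d\ge0.98.
\]
So it exceeds $0.9$ with probability $1-o(1)$. By (ii), the regret in round $t$ is then at least $0.8-\ip{x_t}{UG}$. It remains to show that $\ip{x_t}{UG}\le0.3$ throughout the stage, with probability $1-o(1)$.

\emph{Step 2: a Gaussian substitute for the plant.} Condition on the record at the start of the stage, on $\xi$, and on a good list. Then $G$ is uniform on the list. For $z\in\R^d$, let $Q_z$ be the law of the sequence $\mathcal T$ of reports in the stage when the plant mask always reports \eqref{eq:report} with $v=U(z-\hat G_t)$. Let $\mathsf g$ be the standard Gaussian measure, $Q=\int Q_z\,\mathsf g(dz)$, and $\mathcal L(\mathcal T,z)=(dQ_z/dQ)(\mathcal T)$. This is the ratio of a Gaussian posterior density to the prior density, so $\log\mathcal L$ is a quadratic polynomial in $z$.

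Let $E(\mathcal T)$ be the set of $z$ such that $\mathcal L(\mathcal T,z)\le N^{1/4}$ and, in every round $t$ of the stage,
\begin{equation}\label{eq:goodz}
\|z-\hat G_t\|\le2\sqrt d,\qquad|\ip{a_i}{U(z-\hat G_t)}|\le\frac{\log d}{\sqrt d}\quad(i\in I_t),\qquad\ip{x_t}{Uz}\le0.3.
\end{equation}
Here $I_t$ is the union of the supports used by the plant mask. We claim that if $z\sim\mathsf g$ and $\mathcal T\sim Q_z$, then
\begin{equation}\label{eq:gauss}
\Pr\big(z\in E(\mathcal T)\big)=1-o(1).
\end{equation}

In this experiment $z-\hat G_t$ is conditionally centered Gaussian with covariance at most $I_d$. A union bound gives the first two conditions of \eqref{eq:goodz}, and also $|\ip{x_t}{U(z-\hat G_t)}|\le0.1$ for all $t$. The measurement vectors for $z$ are the $Ub_l$. The sum $\mathcal E$ of their squared norms has expectation $o(k)$ by \eqref{eq:budget}. The final value of the martingale $\hat G_t$ has second moment equal to the expected decrease in the trace of the covariance, which is at most $\E\mathcal E=o(d)$. By Doob's inequality, $\max_t\|U\hat G_t\|\le0.1$ with probability $1-o(1)$. This gives the third condition.

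Finally, $\E\log\mathcal L$ is half the expected log-determinant of the posterior precision, so it is at most $\E\mathcal E/2$. The negative part of $\log\mathcal L$ has expectation at most $1$, because $-u\log u\le1$. Markov's inequality gives $\Pr(\log\mathcal L>k/4)=o(1)$. This proves \eqref{eq:gauss}.

\emph{Step 3: back to the list.} Let $\mathsf g_N$ be the empirical measure of $G_1,\dots,G_N$. Every set $E(\mathcal T)\cap\{z:\mathcal L(\mathcal T,z)\ge u\}$ is an intersection of at most $d^4$ sets of the form $\{\text{quadratic}\ge0\}$. Such intersections form a fixed class of VC dimension $O(d^6\log d)\le d^7$. Let $\Delta$ be the supremum of $|\mathsf g_N-\mathsf g|$ over this class. The VC inequality \citep[Section~8.3]{vershynin} gives $\E\Delta\le C\sqrt{d^7/N}$, where the expectation is over the list. Since $N\ge e^{\log^2d}$, we have $N^{1/4}\Delta=o(1)$ with probability $1-o(1)$. For such a list,
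\begin{align*}
\frac1N\sum_{i=1}^NQ_{G_i}\big(G_i\in E(\mathcal T)\big)
&=\E_Q\int_0^{N^{1/4}}\mathsf g_N\big(E(\mathcal T)\cap\{\mathcal L\ge u\}\big)\,du\\
&\ge\E_Q\int_{E(\mathcal T)}\mathcal L\,d\mathsf g-N^{1/4}\Delta=1-o(1),
\end{align*}
by \eqref{eq:gauss}. When $G\in E(\mathcal T)$, the first two conditions of \eqref{eq:goodz} make the true plant mask linear in every round. With the same random draws it therefore produces the same reports, and the algorithm plays the same arms. The third condition is then the bound required in Step~1.
\end{proof}

\subsection{General Horizon}
Divide the payoffs and the parameter by $\kappa$. Then halve the arms and double the parameter. By \eqref{eq:couple} and \eqref{eq:valid} the environment is now regular, with arms in the unit ball. After round $T_0$, keep the last set and use noiseless payoffs. Count regret only for draws whose original parameter has norm at most $2\sqrt d/\alpha$. Their rescaled parameter has norm at most $\sqrt d$. By Lemma~\ref{lma:base}, each of the first $T_0$ rounds contributes at least $1/(4\kappa)$ in expectation. For $T\le2T_0$ the total is at least $T/(8\kappa)$.

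For $T>2T_0$, let $\rho=2T_0/T$. After each arm is chosen, declare the round active with probability $\rho$, independently of the past. In an active round, advance the above environment by one step and multiply its payoff by $\rho^{-1/p}$. In an inactive round, pay $0$ and leave the state unchanged. This preserves the $L_p$ norms of the payoffs and of their differences, and it multiplies the parameter by $\rho^{1/q}$.

The expected regret is $1/\rho$ times the expected regret in active rounds. With probability at least $1/2$ there are at least $T_0$ active rounds. Conditionally on which rounds are active, $\A$ induces an algorithm for the original environment. Hence
\[
\E[R(\A,T)]\ge\frac1\rho\cdot\frac12\cdot T_0\cdot\frac{\rho^{1/q}}{4\kappa}\ge\frac{T_0^{1/q}\,T^{1/p}}{16\kappa}.
\]
In both cases some admissible value of the parameter attains the average. Since $d^2\min\{S,S_*\}\lesssim T_0$, the theorem follows.\qed

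\section{Proof of Theorem~\ref{thm:rice} (Regret Analysis for the RICE Algorithm)}\label{apx:rice}
We use two results on a standard Gaussian vector $g\in\R^n$. The first is a consequence of \citet[Corollary~1.7]{bk}: every convex body in $\R^n$, symmetric or not, has an invertible affine image $D'$ containing $0$ in its interior with
\begin{equation}\label{eq:bk}
\E\|g\|_{D'}\cdot\E h_{D'}(g)\le Cn\log^3(2n).
\end{equation}
The second is Sudakov's inequality \citep[Section~7.4]{vershynin}: an $r$-separated subset of a compact set $K'$ has at most $\exp(C(\E h_{K'}(g))^2/r^2)$ points.

\begin{proof}[Proof of Lemma~\ref{lma:probe}]
If $D$ is a point, take $W_j=\{0\}$ and $\hat g=0$. Otherwise write $D=\bar x+\Psi D'$, where $n=\dim D$, the map $\Psi:\R^n\to\mathrm{span}(K)$ is a linear bijection, and $D'$ satisfies \eqref{eq:bk}. Scale $D'$ so that $\E\|g\|_{D'}=1/8$. Then $K'=\Psi^{-1}K$ has Gaussian width $w\triangleq\E h_{K'}(g)\le Cd\log^3(2d)$.

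\emph{The sets $W_j$.} Let $\mathcal M_0=\{0\}$, and note that $K'$ has radius at most $Cw$. For $1\le j<J$, Sudakov's inequality gives a set $\mathcal M_j\subseteq K$ of size at most $e^{2^j}$ that is a $Cw2^{-j/2}$-net of $K$ for the norm $\|\Psi^{-1}\cdot\|$. Let $\mathcal M_J\subseteq K$ be a $\frac12$-net for $\|\cdot\|_K$ of size at most $5^d\le e^{2^J}$. Then $h_K\le2h_{\mathcal M_J}$.

For $v\in\mathcal M_j$, let $v^\circ$ be a nearest point of $\mathcal M_{j-1}$ for $\|\Psi^{-1}\cdot\|$, and put $W_j=\{\pm(v-v^\circ)/2:v\in\mathcal M_j\}\subseteq K$. Telescoping from $\mathcal M_J$ down to $\mathcal M_0$ proves (a). Moreover,
\begin{equation}\label{eq:link}
\|\Psi^{-1}v\|\le Cw2^{-j/2}\qquad\text{for }v\in\conv W_j.
\end{equation}

\emph{The rule.} The gauge $\|\cdot\|_{D'}$ is a supremum of linear forms $\ip b\cdot$. Each of them satisfies $\|b\|/\sqrt{2\pi}=\E\ip bg_+\le1/8$, so the gauge is $\frac12$-Lipschitz. Hence $\chi(g)=\min\{1,(2-2\|g\|_{D'})_+\}$ is $1$-Lipschitz and vanishes outside $D'$. Markov's inequality gives $\E\chi\ge3/4$.

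Draw $g$. Play $\bar x+\Psi g$ if $g\in D'$, and play $\bar x$ otherwise. With $M=(4/\delta)^{1/\epsilon}$, define $\hat g\in\mathrm{span}(K)$ by
\[
\ip v{\hat g}=\frac{\clip_M(y_t)}{\E\chi}\,\ip{\Psi^{-1}v}{\chi(g)g-\nabla\chi(g)},\qquad v\in\mathrm{span}(K).
\]
The clipped mean $f(x)=\ip x{\theta_*}-r_M(x)$ is Lipschitz on $D$. Gaussian integration by parts, applied to $\chi(g)f(\bar x+\Psi g)$, gives
\[
\E\ip v{\hat g}=\frac{\E[\chi(g)\,\partial_vf(\bar x+\Psi g)]}{\E\chi}.
\]
For $v\in K\subseteq D_t-D_t$, \eqref{eq:clip} gives $|\partial_vr_M|\le2M^{-\epsilon}=\delta/2$ almost everywhere. This proves (b). Applying \eqref{eq:clip} conditionally on $g$ gives $\E\ip v{\hat g}^2\le8M^{1-\epsilon}\|\Psi^{-1}v\|^2$. Now (c) follows from \eqref{eq:link}, $M^{1-\epsilon}=(4/\delta)^{q-2}$ and $2^J\le4d$, for $C_1$ large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rice}]
Consider a phase $\ell$ and $v\in W_j$. Clipping at $4\sigma_j^2/\delta$ shifts each conditional mean by at most $\delta/4$. By Bernstein's inequality for martingales, the probability that the phase is completed and the average deviates by more than $\delta/4$ from the average conditional mean is at most
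\[
2\exp\big(-n_\ell\delta^2/(54\sigma_j^2)\big)\le2\exp(-5\cdot2^j\Lambda).
\]
Take a union bound over $v$, $j$ and at most $T$ phases, and use Lemma~\ref{lma:probe}(b). With probability at least $1-1/T$, all estimates satisfy $|\hat m_{j,v}-\ip v{\theta_*}|\le\delta$. The complementary event contributes at most $2$ to the expected regret.

On this event $h_{W_j}(z-\theta_*)\le2\delta$ for all $j$, so $z$ is $\gamma_\ell$-accurate by Lemma~\ref{lma:probe}(a). By induction, every arm played in phase $\ell$ has regret at most $4\gamma_\ell$. We have $n_\ell\le H_0\gamma_\ell^{-q}$ with $H_0=C\Lambda^7(64J)^qd^2$. Splitting the phases according to whether $\gamma_\ell\ge\Delta$ bounds the total regret by $8SH_0\Delta^{1-q}+4\Delta T$. Taking $\Delta=(SH_0/T)^{1/q}$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:miso} (Regret Analysis for the MISO Algorithm)}\label{apx:miso}
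A predictor \emph{errs} in a round if its output is not $\gamma$-accurate on the set it is shown.

\begin{lma}[Errors of a Predictor]\label{lma:errors}
In a regular environment, a predictor of accuracy $\gamma\le1$ is shown adaptively chosen convex sets $D\subseteq D_t$ for $T$ rounds. Whether it is selected is decided before it plays. Then the expected number of rounds in which it errs and is selected is at most $H\gamma^{-q}$.
\end{lma}
\begin{proof}
Only rounds in which the predictor is selected are considered below.

\emph{Step 1: wide rounds.} Each wide round multiplies $\det V$ by $1+\mu^q$. Since $\mu\le1$ and $\|u\|\le2$, the total growth is at most $(1+4B^2T)^d\le e^{d\Lambda}$. By \eqref{eq:alpha}, the number of wide rounds is at most
\begin{equation}\label{eq:wide}
2d\Lambda\mu^{-q}=2\Lambda d^2S_*\delta^{-q}.
\end{equation}

\emph{Step 2: few corrections suffice.} Fix a level $j$. We follow one line of descendants of the initial expert of that level, and write $\vartheta$ for its current vector. In a narrow round with $h_{W_j}(\theta_*-\vartheta)>\delta$, follow the corrected copy for a maximizing $v$. In any other narrow round, follow the tested copy. This choice is made before the probe. Let $m_j$ be the number of corrections on this line, and consider the potential $\|\vartheta-\theta_*\|_V^2$, which is initially at most $1$.

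In a narrow round $\|v\|_{V^{-1}}\le\mu$. So a correction changes the potential by
\[
-2\delta\mu^{-2}\ip v{\theta_*-\vartheta}+\delta^2\mu^{-4}\|v\|^2_{V^{-1}}\le-\delta^2/\mu^2=-\alpha^2.
\]
In a wide round, the new vector in \eqref{eq:rls} minimizes $\|\cdot-\vartheta\|_V^2+\mu^{q-2}(Y-\ip u\cdot)^2$, where $V$ is the old matrix. Completing the square shows that the potential changes by exactly
\[
\mu^{q-2}\Big[(Y-\ip u{\theta_*})^2-\frac{(Y-\ip u\vartheta)^2}{1+\mu^q}\Big].
\]
Conditionally on the past, \eqref{eq:clip} gives $|\E Y-\ip u{\theta_*}|\le2\mu$ and $\mathrm{Var}\,Y\le4\mu^{2-q}$. Also $\E(Y-\ip u\vartheta)^2\ge\mathrm{Var}\,Y$. The expected change is therefore at most $\mu^{q-2}(4\mu^2+\mu^q\,\mathrm{Var}\,Y)\le8\mu^q$. The potential is nonnegative, so \eqref{eq:wide} yields
\begin{equation}\label{eq:hints}
\E m_j\le(1+16d\Lambda)/\alpha^2\le17\Lambda S_*.
\end{equation}

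\emph{Step 3: the total weight is a supermartingale.} Weights change only in narrow rounds. Since $h_K(\theta_*)\le2$, Lemma~\ref{lma:probe}(b) gives $\E\hat g\in Z$. So \eqref{eq:saddle} implies $\sum_e\omega_e\E s_e\le0$. Lemma~\ref{lma:probe}(c) and $z\in Z$ give $\E s_e^2\le\lambda_e\eta_{j(e)}^2\sigma_{j(e)}^2$. Hence $\sum_e\omega_e\E\varphi_e\le\sum_e\omega_e$. The corrected copies receive a fraction $\frac1{2T}$ of the old total, so the new total is at most the old one in conditional expectation. By Jensen's inequality, the final weight $\omega$ of the line in Step~2 satisfies $\E\log\omega\le0$.

\emph{Step 4: errors increase the weight of that line.} Consider a narrow round in which the line follows the tested copy of $e$, so that $h_{W_j}(\theta_*-\vartheta_e)\le\delta$. For all real $s$ and all $c\in[0,1/4]$,
\[
\log(1+s+s^2-c)\ge\log(1+s+s^2)+\log(1-4c/3)\ge s-s^2-2c.
\]
Here we used $e^s\le1+s+s^2$ for $s\le1$, and $s-s^2\le0$ for $s\ge1$. By \eqref{eq:hinge} and Lemma~\ref{lma:probe}(b),
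\[
\ip{v_e}{\E\hat g-z}\ge\ip{v_e}{\vartheta_e-z}-\lambda_e\delta-\lambda_e\delta/2=\Phi_e(z)+\lambda_e\delta/2.
\]
Since $3\eta_j\sigma_j^2=\delta/2$, we obtain
\[
\E\log\varphi_e\ge\eta_j\big(\Phi_e(z)+\lambda_e\delta/2\big)-3\lambda_e\eta_j^2\sigma_j^2=\eta_j\Phi_e(z)\ge\eta_j\big(h_{W_j}(\theta_*-z)-3\delta\big)_+.
\]
Let $n_j$ count the rounds of this kind in which $h_{W_j}(\theta_*-z)>4\delta$. The log-weight of the line starts at $-\log J$. It loses at most $1$ in total from the factors $1-\frac1{2T}$, and at most $\log(2T|W_j|)\le2^j\Lambda$ at each correction. Step~3 gives
\[
0\ge-\log J-1-2^j\Lambda\,\E m_j+\eta_j\delta\,\E n_j.
\]
With \eqref{eq:hints} and $\eta_j\delta=2^j\delta^2/(6\sigma^2)$, this shows that $\E n_j\le108\Lambda^2S_*\sigma^2/\delta^2$.

\emph{Step 5: counting.} If the predictor errs in a narrow round, then Lemma~\ref{lma:probe}(a) and $\gamma=16J\delta$ give a level $j$ with $h_{W_j}(\theta_*-z)>4\delta$. This round is counted by $m_j$ or by $n_j$. The expected number of errors is thus at most
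\[
2\Lambda d^2S_*\delta^{-q}+J\big(17\Lambda S_*+108\Lambda^2S_*\sigma^2/\delta^2\big)\le C\Lambda^9d^2S_*(4/\delta)^q.
\]
Since $4/\delta=64J/\gamma$, this is at most $H\gamma^{-q}$ for $C_2$ large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:miso}]
If $T<2^qH$, the regret is at most $2T\le4H^{1/q}T^{1/p}$. Assume from now on that $T\ge2^qH$, so that $(H/T)^{1/q}\le\gamma_L<2(H/T)^{1/q}$.

If predictors $1,\dots,\ell-1$ do not err in round $t$, then $x_t^*\in D^\ell$ and all arms of $D^\ell$ have regret at most $4\gamma_\ell$. Let $\ell_t$ be the selected predictor. Because the sets are nested,
\[
\ip{x_t^*-x_t}{\theta_*}\le4\gamma_{\ell_t}+\sum_{\ell=1}^L4\gamma_\ell\,\mathbf 1\{\text{predictor $\ell$ errs in round $t$}\}.
\]
The errors of round $t$ are determined before $\ell_t$ is drawn. By Lemma~\ref{lma:errors}, predictor $\ell$ therefore errs at most $H\gamma_\ell^{-q}/\pi_\ell$ times in expectation. Using $\gamma_L/(2\gamma_\ell)\le\pi_\ell\le\gamma_L/\gamma_\ell$ and $q\ge2$, we get
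\[
\E[R(\mathrm{MISO},T)]\le4LT\gamma_L+\sum_{\ell=1}^L\frac{8H\gamma_\ell^{2-q}}{\gamma_L}\le4LT\gamma_L+8LH\gamma_L^{1-q}\le16LH^{1/q}T^{1/p}.
\]
Finally, $L\le C\Lambda$ and $H^{1/q}\le C\Lambda^{11/2}(d^2S_*)^{1/q}$, which gives the stated bound.
\end{proof}
\end{appendices}
\end{document}
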